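# Tight bounds on the number of experiments in safe learning-based control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning algorithm that runs on hardware must avoid unsafe experiments, and it should need few experiments overall. The CoLSafe algorithm of Baumann et al. is safe and near-optimal for Lipschitz rewards and constraints, but it requires a finite parameter set and is only shown to stop eventually. We obtain both guarantees on a continuous parameter box, with an explicit instance-dependent bound on the number of experiments. The cost of exploration is governed by an integral of a negative power of the safety margin, and we prove lower bounds in terms of the same integral. For regular problems in dimension $d\ge2$, the optimal number of experiments at accuracy $\varepsilon$ and confidence $1-\delta$ is of order $\varepsilon^{-(d+1)}\ln(1/(\varepsilon\delta))$, logarithm included. This is a factor $1/\varepsilon$ below existing grid-based bounds. With a single constraint, the average computation per experiment is constant.

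## I. Introduction

When a controller is tuned on a physical system, every experiment takes time and causes wear, and a single bad choice of parameters can damage the hardware. Safe learning algorithms such as SafeOpt [2], [3] address the last problem. They start from parameters known to be safe and move only to parameters that the data certify.

Baumann et al. [1] showed that this is possible without Gaussian processes. Their main theorem considers a finite parameter set $\mathcal A$, Lipschitz functions, and sub-Gaussian noise. It states that, with high probability, CoLSafe violates no constraint and stops with a parameter that is near-optimal in the safely reachable set. The proof bounds the number of experiments by $n^*+N_{\bar\beta}|\mathcal A|$, where $N_{\bar\beta}$ counts repetitions per parameter and $n^*$ is an unquantified random time. On a $d$-dimensional grid fine enough for accuracy $\varepsilon$, the second term alone has order $\varepsilon^{-(d+2)}\ln(1/(\varepsilon\delta))$.

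In this paper, we strengthen that theorem in two ways. First, we remove the discretization and bound the total number of experiments through the geometry of the instance (Theorem 1). Second, we prove lower bounds for all algorithms. They show that the exploration cost is tight up to constants and a constant-factor change of accuracy, under the conditions of Theorem 2. They also show that the overall rate $\varepsilon^{-(d+1)}\ln(1/(\varepsilon\delta))$ on regular problems cannot be improved, even if only the two guarantees of [1] are required (Theorem 3 and Corollary 1).

## II. Related work

The reachable set and the Lipschitz expansion rule come from [2], [3], and separating exploration from optimization comes from StageOpt [5]. Prajapat et al. [6] treat continuous domains with Gaussian processes and bound the number of samples through the information gain. They also observe that sampling near the boundary of the certified set suffices. Fiedler et al. [7] obtain safety from a Lipschitz bound and bounded noise. Murali et al. [4] extend CoLSafe to finite Markov decision processes with constant-time estimator updates. Their exploration bound is proportional to the number of states. Instance-dependent results for safe best-arm identification are available for linear and monotone models [8], [9].

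Without constraints, Bachoc et al. [10] characterized certified Lipschitz optimization by an integral, and de Montbrun and Gerchinovitz [11] treated noise. Zhao [12] proved noisy upper and lower bounds that agree up to an iterated logarithm. Our integrals are modeled on theirs, and we claim no novelty for the rate of our optimization phase. Refining dyadic cells near a level set is also standard [13].

We use median elimination [14] and the usual change of measure [17]. Our spending of the error probability is similar in spirit to fixed-sequence testing [15], and the logarithm in our lower bounds is related to the one in sequential support recovery [16]. To our knowledge, bounds that match up to constants were not previously available for safe learning with noisy Lipschitz constraints.

## III. Problem setting

An unknown dynamical system is controlled by a policy with parameters $a\in\mathcal A=[0,1]^d$. Other sets, including finite ones, are covered by Proposition 1. An unknown reward $f\colon\mathcal A\to\mathbb R$ measures performance. Unknown functions $g_i\colon\mathcal A\to\mathbb R^{m_i}$ and known thresholds $c_i>0$, $i=1,\dots,q$, define the margins
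$$\rho_i(a)=\|g_i(a)\|-c_i,\qquad \rho(a)=\min_i\rho_i(a),$$
where $\|\cdot\|$ is the Euclidean norm. We call $a$ *safe* if $\rho(a)\ge0$. We make the first three assumptions of [1].

**Assumption 1.** A finite nonempty set $S_0$ of safe parameters is given.

**Assumption 2.** An experiment at $a$ returns $f(a)+\omega_0$ and $g_i(a)+\omega_i$ for $i=1,\dots,q$. Conditionally on the past, each noise vector satisfies $\mathbb E\exp(\gamma^\top\omega_i)\le\exp(\sigma^2\|\gamma\|^2/2)$ for every $\gamma$, with $\sigma$ known.

**Assumption 3.** The functions $f,g_1,\dots,g_q$ are $L$-Lipschitz, with $L$ known.

For $s>0$, the *reachable set* $R_s$ is the smallest set that contains $S_0$ and is closed under the rule
$$\big(\forall i\ \exists z_i\in R_s:\ \rho_i(z_i)-L\|a-z_i\|\ge s\big)\ \Longrightarrow\ a\in R_s.\tag{1}$$
It is a countable union of compact sets, it shrinks as $s$ grows, and $\rho\ge s$ on $R_s\setminus S_0$. The set $\bar R_{\bar\beta}(S_0)$ of [1] is $R_{2\bar\beta}$.

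Throughout, $0<\varepsilon\le L/8$ and $0<\delta\le1/64$. The accuracy $\varepsilon$ plays the role of $2\bar\beta$ in [1], and the benchmark is $f^*=\sup_{R_\varepsilon}f$. We measure the difficulty of exploration and optimization by
$$H(s)=L^d\int_{R_s}\frac{da}{\rho(a)^{d+2}},\qquad J=L^d\int_{R_{\varepsilon/2}}\frac{da}{\big((f^*-f(a))_++\varepsilon\big)^{d+2}}.$$
The exponent arises because a margin $\rho$ takes about $\sigma^2/\rho^2$ experiments to verify and certifies a volume of about $(\rho/L)^d$. We also set
$$\bar H=H(\varepsilon/2)+n_0\varepsilon^{-2}+L^{-2},$$
where $n_0$ is the number of points of $S_0$ with margin below $\varepsilon$. The algorithm knows none of these quantities. The letter $C$ denotes constants that depend only on $d$ and may change from line to line.

## IV. Safe and optimal policy learning with few experiments

We first describe the estimator and then build the algorithm on it. All proofs are deferred to Sec. VII.

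### A. The estimator

Let $\nu=1+\max_i 2\sigma^2m_i/(Lc_i)$. To *measure $p$ at $(r,\alpha)$*, with $r>0$ and $0<\alpha<1$, means to run
$$n(r,\alpha)=\Big\lceil\frac{8\sigma^2}{r^2}\ln\frac{5q}{\alpha}+\frac{\nu L}{r}\Big\rceil$$
new experiments at $p$. From their averages $\bar y_0,\dots,\bar y_q$, we form $\hat f(p)=\bar y_0$, $\hat\rho_i(p)=\|\bar y_i\|-c_i$, and $\hat\rho(p)=\min_i\hat\rho_i(p)$. The measurement is *accurate* if all these estimates are within $r$ of the truth.

**Lemma 1.** Let $p,r,\alpha$ be chosen from past data. If $p$ is safe, the measurement is accurate with conditional probability at least $1-\alpha$.

To compare many rewards without a union bound, we use median elimination [14].

**Lemma 2.** Given $N$ safe parameters, median elimination at $(r,\alpha)$ uses at most $CN\,n(r,\alpha)$ experiments, all at these parameters. With probability at least $1-\alpha$, it selects one whose reward is within $r$ of the best.

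### B. The algorithm

A *cube of level $k$* is a closed dyadic subcube of $\mathcal A$ with side $2^{-k}$. An $L$-Lipschitz function varies on it by at most $r_k=L\sqrt d\,2^{-k}$. Let $K$ be the integer with $\varepsilon/32<r_K\le\varepsilon/16$, and set
$$b=2\varepsilon/3,\qquad \alpha=2^{-d-5}\delta/(K+1).$$
The first phase grows a certified set $S$ and a tree of cubes. Each leaf is *untested*, *accepted*, or *discarded*.

**Algorithm 1 (exploration).** Start with $S=S_0$, the single untested leaf $\mathcal A$, an empty list $P$, and a counter $\ell=1$. Repeatedly execute the first step that applies.

1. *Test.* If an untested leaf meets $S$, choose such a leaf $Q$ of **largest** level $k$ and a point $p\in Q\cap S$. Measure $p$ at $(r_k,\alpha/\ell^2)$, and increase $\ell$ by one if $k=K$.
   - If $\hat\rho(p)>b+2r_k$, accept $Q$ and add it to $S$.
   - Otherwise, if $k<K$, split $Q$ into $2^d$ untested leaves.
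   - Otherwise, discard $Q$ and store $p$ with its estimates in $P$.
2. *Jump.* If $q\ge2$ and an untested leaf contains a vertex $v$ of a level-$K$ cube with
$$\min_i\max_{p\in P}\big(\hat\rho_i(p)-L\|v-p\|\big)>b+r_K,\tag{2}$$
add one such $v$ to $S$.
3. Return $S$.

The counter advances only at the finest level. This suffices because, when the smallest cubes are processed first, each dangerous cube forces a finest-level test before another cube of its size is examined. Jumps are needed because, with several constraints, the points $z_i$ in (1) may differ and $R_s$ may cross unsafe regions.

**Algorithm 2 (optimization).** Set $\mathcal C_0=\{\mathcal A\}$. For $k=0,\dots,K$:

1. Choose $p_Q\in Q\cap S$ for each $Q\in\mathcal C_k$. Run median elimination at $(r_k,\alpha)$ on these points, and let $\hat Q$ be the selected cube. If $k=K$, return $\hat a=p_{\hat Q}$.
2. Measure each $p_Q$ at $(r_k,\alpha)$, obtaining reward estimates $\hat f_Q$.
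3. Keep the cubes with $\hat f_Q\ge\hat f_{\hat Q}-3r_k$. Let $\mathcal C_{k+1}$ consist of their children that meet $S$.

We can now state the main result.

**Theorem 1.** Under Assumptions 1–3, Algorithms 1 and 2 stop after finite numbers $T_1$ and $T_2$ of experiments. With probability at least $1-\delta$:

1. *Safety:* Every experiment uses a safe parameter.
2. *Exploration:* $R_\varepsilon\subseteq S\subseteq R_{2\varepsilon/3}$.
3. *Optimality:* $\hat a\in S$ and $f(\hat a)\ge f^*-\varepsilon$.
4. *Number of experiments:* With $\Phi(x)=\nu(L^2x)^{(d+1)/(d+2)}$,
$$T_1\le C\sigma^2\bar H\ln\frac{qK(1+\varepsilon^2\bar H)}{\delta}+C\Phi(\bar H),$$
$$T_2\le C\sigma^2(\bar H+J)\ln\frac{qK}{\delta}+C\Phi(\bar H+J).$$

Apart from the search for jumps, the algorithms need $C(|S_0|+\sum_im_i)(T_1+T_2)$ arithmetic operations. That search is absent for $q=1$ and otherwise adds at most $Cq(L/\varepsilon)^d(|P|+K)$ operations.

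**Remark 1.** The output dimensions $m_i$ affect the number of experiments only through the sublinear term $\Phi$. In the confidence bounds of [1], they enter the leading noise term.

On an arbitrary bounded $\mathcal A\subset\mathbb R^d$, a single-scale variant in the style of SafeOpt applies. Let $P$ list the measured points, and let $S$ consist of $S_0$ and all $a$ with $\min_i\max_{p\in P}(\hat\rho_i(p)-L\|a-p\|)\ge5\varepsilon/8$. While some point of $S$ is farther than $\varepsilon/(8L)$ from $P$, measure it, using $(\varepsilon/8,\delta/(2l^2))$ for the $l$th measurement. Finally, return the point of $P$ with the largest $\hat f$.

**Proposition 1.** With probability at least $1-\delta$, this variant satisfies items 1 and 3 of Theorem 1 and uses at most $N\,n(\varepsilon/8,\delta/(2N^2))$ experiments. Here $N$ is the largest size of an $\varepsilon/(8L)$-separated subset of $R_{\varepsilon/2}$.

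For finite $\mathcal A$, we have $N\le|\mathcal A|$, and the unquantified time $n^*$ disappears.

## V. Evaluation

We evaluate the algorithm analytically, by comparing its cost with what any algorithm must pay. We report no numerical experiments.

### A. Setup

Let the noise be independent $\mathcal N(0,\sigma^2I)$, and let $S_0=\{a_0\}$. An *instance* is a tuple $(f,g_1,\dots,g_q)$ satisfying Assumptions 1 and 3.

A possibly randomized algorithm is *valid* if, on every instance and with probability at least $1-\delta$, it runs only safe experiments and returns a safe $\hat a$ with $f(\hat a)\ge f^*-\varepsilon$. These are the guarantees of [1]. It is *certifying* if, on the same event, it also returns a set of safe parameters that contains $R_\varepsilon$. Our algorithm is certifying, and the proof in [1] passes through the same property.

For an instance $I$, let $T(I)$ be the smallest $t$ such that the algorithm stops within $t$ experiments with probability at least $3/4$. For our algorithm, Theorem 1 bounds $T(I)$.

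### B. The cost of exploration

Put $L_i=L$ if $m_i=1$ and $L_i=L/2$ otherwise.

**Theorem 2.** Let $0<\eta<1$, and let $I$ be an instance in which each $g_i$ is $(1-\eta)L_i$-Lipschitz. There is $\kappa>0$, depending only on $d$ and $\eta$, such that every certifying algorithm satisfies the following.

1. $T(I)\ge\kappa\sigma^2H(\varepsilon)\ln(1/\delta)$.
2. Let $d\ge2$, $q=1$, and $\varepsilon'=4\sqrt d\,\varepsilon$. There is an instance $I'$ with the same reward and with $H_{I'}(\varepsilon/2)\le2H(\varepsilon/2)$ such that
$$T(I')\ge\kappa\sigma^2H(\varepsilon')\ln\frac{1+\varepsilon^2H(\varepsilon')}{\delta}.$$

**Remark 2.** Suppose that $\rho(a_0)>0$ and some parameter is unsafe. Then $\varepsilon^2H(\varepsilon/2)$ grows at least like $\varepsilon^{-(d-1)}$, by (7) below. For $d\ge2$, the factor $K$ in the bound on $T_1$ thus affects only the constant. Part 2 then matches that bound as $\varepsilon\to0$ whenever $H(\varepsilon/2)\le A\,H(\varepsilon')$ for a constant $A$. This condition holds if $H$ grows like a power. In general, $H$ is monotone and $H(s)\le L^ds^{-d-2}$. Telescoping $\ln H$ therefore shows that the condition fails at $\varepsilon=2^{-j}$ only for a set of $j$ of upper density at most $C/\ln A$.

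### C. The cost of optimization

The next bound requires neither a certified set nor slack in the Lipschitz constant.

**Theorem 3.** Let $q=m_1=1$. Let $I$ be an instance with $g_1\ge0$ and $\rho(a_0)>0$ in which every maximizer of $f$ over $\mathcal A$ is unsafe. There are $\kappa,\varepsilon_0>0$, independent of $\varepsilon$, $\delta$, and $\sigma$, such that for $\varepsilon\le\varepsilon_0$ every valid algorithm satisfies the following.

1. $T(I)\ge\kappa\sigma^2\varepsilon^{-(d+1)}\ln(1/\delta)$.
2. If $d\ge2$, then $T(I')\ge\kappa\sigma^2\varepsilon^{-(d+1)}\ln(L/(\varepsilon\delta))$ for an instance $I'$ that has the same reward, has the same constraint on $R_{2\varepsilon}$, and satisfies $H_{I'}(\varepsilon/2)\le CH(\varepsilon/2)$.

Call an instance *regular* if, as $t\to0$,
$$\operatorname{vol}\{0\le\rho\le t\}=O(t),\qquad \operatorname{vol}\{\rho\ge0,\ f\ge\textstyle\sup_{R_t}f-t\}=O(t).$$
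That is, the barely safe and the nearly optimal parameters occupy no more volume than a thin layer around a hypersurface.

**Corollary 1.** Let $d\ge2$, fix $\sigma>0$, and let the instance $I$ of Theorem 3 be regular. Our algorithm has $T(I),T(I')=O\big(\varepsilon^{-(d+1)}\ln(L/(\varepsilon\delta))\big)$, uniformly over the instances $I'$ constructed in the proof of Theorem 3. No valid algorithm achieves a smaller order uniformly over these instances.

## VI. Conclusion

Safety and optimality can be guaranteed on a continuous parameter space with an explicit number of experiments, and this number has the optimal order on regular problems. The saving over a grid comes from measuring precisely only where the margin is small or the reward is nearly optimal.

Some gaps remain. Our constants grow at least exponentially with $d$. The lower bounds do not account for the term $\ln K$, which matters only when $\varepsilon^2\bar H$ grows more slowly than every power of $K$. For irregular constraints, an algorithm that need not return a safe set may be able to pay less than $H$. Finally, with several constraints, the search for jumps still scans a grid.

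## VII. Proofs

We prove the results in the order in which they were stated.

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Condition on the past, and write $n=n(r,\alpha)$ and $\Lambda=\ln(5q/\alpha)$. By Assumption 2 and the tower property, each averaged noise vector $\xi\in\mathbb R^m$ satisfies $\mathbb Ee^{\gamma^\top\xi}\le e^{\sigma^2\|\gamma\|^2/(2n)}$. Chernoff's bound gives $\mathbb P(|u^\top\xi|>r/2)\le2e^{-\Lambda}$ for each unit vector $u$. This handles $\hat f$.

Integrating over $\gamma\sim\mathcal N(0,nI/(2\sigma^2))$ gives $\mathbb Ee^{n\|\xi\|^2/(4\sigma^2)}\le2^{m/2}$. For constraint $i$, put $x=r\max(c_i,r)$. Then $nx/(4\sigma^2)\ge2\Lambda+m_i/2$, so $\mathbb P(\|\xi\|^2>x)\le e^{-\Lambda}$.

Let $g=g_i(p)$, so that $\|g\|\ge c_i$, and let $u=g/\|g\|$. Suppose that $|u^\top\xi|\le r/2$ and $\|\xi\|^2\le x$. If $c_i\le r$, the error of $\hat\rho_i$ is at most $\|\xi\|\le r$. Otherwise, it is at most $r$ because
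$$u^\top\xi\le\|g+\xi\|-\|g\|\le u^\top\xi+\frac{\|\xi\|^2}{2\|g\|}.$$
The total failure probability is at most $(2+3q)e^{-\Lambda}\le\alpha$. ∎

*Lemma 2.* In round $l=1,2,\dots$, measure all remaining points at $(e_l,\alpha_l)$, where $e_l=\frac r8(3/4)^{l-1}$ and $\alpha_l=2^{-l}\alpha/3$. Keep the better half, rounded up, until one point remains.

By Lemma 1 and Markov's inequality, with probability at least $1-3\alpha_l$, the best remaining point is measured accurately and fewer than half of the measurements are inaccurate. In that case, if the best point is dropped, an accurately measured survivor has at least as large an estimate. The best remaining reward thus drops by at most $2e_l$. We have $\sum_l2e_l=r$ and $\sum_l3\alpha_l=\alpha$.

Round $l$ involves at most $2^{2-l}N$ points, each costing at most $Cl(16/9)^ln(r,\alpha)$ experiments. The sum over $l$ converges. ∎

### B. Proof of Theorem 1

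We begin with three auxiliary facts. First, for $X\subseteq\mathcal A$,
$$X\text{ connected},\quad X\cap R_s\ne\varnothing,\quad \inf_X\rho>s\quad\Longrightarrow\quad X\subseteq R_s.\tag{3}$$
Indeed, by (1), any point of $X$ within $(\inf_X\rho-s)/L$ of a point of $X\cap R_s$ lies in $R_s$. So $X\cap R_s$ is open and closed in $X$.

Second, let $W,V\ge0$ be bounded random variables and $\Gamma>0$ a constant. Then
$$W\le\Gamma+2^{d+2}V,\quad \mathbb EV\le\alpha\,\mathbb EW\quad\Longrightarrow\quad\mathbb P(W>2\Gamma)\le2^{d+3}\alpha.\tag{4}$$
To see this, take expectations to get $\mathbb EW\le2\Gamma$, and apply Markov's inequality to $V$.

The third fact counts cubes. We give a cube of level $k$ the *weight* $r_k^{-2}$.

**Lemma 3.** Let $\psi$ be $L$-Lipschitz with $\min(\rho,\varepsilon)\le\psi\le\rho$. The cubes of levels $k\le K$ that contain some $p\in R_b$ with $\psi(p)\le39r_k$ have total weight at most
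$$CL^d\int_{R_{\varepsilon/2}}\psi^{-d-2}+Cn_0\varepsilon^{-2}.$$

*Proof.* Fix such a point $p$ for each such cube $Q$. If $\rho(p)<b$, then $p$ is one of the $n_0$ points of $S_0$ with margin below $\varepsilon$. A point lies in at most $2^d$ cubes per level, so these cubes weigh at most $Cn_0\varepsilon^{-2}$.

Otherwise $\psi(p)\ge b$. Let $B_Q$ be the set of points of $\mathcal A$ within $\psi(p)/(4L)$ of $p$. Since $\rho(p)-\psi(p)/4\ge3b/4=\varepsilon/2$, we have $B_Q\subseteq R_{\varepsilon/2}$. The radius is at most $10\sqrt d\,2^{-k}$, so $\operatorname{vol}B_Q\ge(\psi(p)/L)^d/C$. On $B_Q$, we have $0<\psi\le5\psi(p)/4\le49r_k$. Hence
$$r_k^{-2}\le CL^d\int_{B_Q}r_k^{-2}\psi^{-d}.$$
A given $a$ belongs to $B_Q$ for at most $C$ cubes per level, and only at levels with $r_k\ge\psi(a)/49$. The weights of these cubes sum to at most $C\psi(a)^{-2}$. Summing the display over $Q$ proves the lemma. ∎

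Both algorithms stop, because there are finitely many cubes of level at most $K$ and each jump is followed by a test.

#### 1) Safety

Call a test *critical* if its cube has level $K$ or contains a point with $\rho\le b$. Call a test *counted* if all earlier critical tests were accurate. Both properties are determined before the test's experiments begin.

As long as all critical tests have been accurate,
$$S\subseteq R_b,\quad\text{and}\quad\rho>b\text{ on every accepted cube}.\tag{5}$$
We check this by induction. If an accepted cube contained a point with $\rho\le b$, its test would be critical and hence accurate. That would give $\rho\ge\hat\rho(p)-2r_k>b$ on the whole cube, a contradiction. By (3), the cube lies in $R_b$. A jump uses only level-$K$ estimates, so (2) implies $v\in R_b$. In particular, all counted tests take place at safe points.

**Lemma 4.** No two counted critical tests have the same pair $(k,\ell)$.

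*Proof.* This is clear for $k=K$. Consider two such tests of level $k<K$, and let $Q$ and $p$ belong to the earlier one. The cube $Q$ contains a point $x$ with $\rho(x)\le b$, so it was split, by (5). When the later test starts, no untested leaf of level above $k$ meets $S$.

Suppose that no leaf inside $Q$ has been discarded by then. The union of the accepted leaves inside $Q$ and the union of the untested leaves inside $Q$ are then disjoint closed sets that cover $Q$. The first contains $p$, because $p\in S$. The second contains $x$, by (5). This contradicts the connectedness of $Q$. So a level-$K$ test occurred between the two tests, and $\ell$ increased. ∎

The first inaccurate critical test, if there is one, is counted. By Lemma 1, the probability that it exists is at most the expected sum of $\alpha/\ell^2$ over counted critical tests. By Lemma 4, this is at most $(K+1)\sum_\ell\alpha/\ell^2\le2(K+1)\alpha$.

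Let $\mathcal E$ be the event that all critical tests are accurate. On $\mathcal E$, (5) holds throughout. Both algorithms experiment only in $S$, so safety follows.

#### 2) Exploration

On $\mathcal E$, every discarded cube satisfies $\rho\le b+4r_K<\varepsilon$. We show that the final set $S$ is closed under (1) with $s=\varepsilon$.

Suppose that $a\notin S$ and that points $z_i\in S$ satisfy $\rho_i(z_i)-L\|a-z_i\|\ge\varepsilon$ for all $i$. Let $y_i$ be the last point of the compact set $S$ on the segment from $z_i$ to $a$. By collinearity and Assumption 3,
$$\rho_i(y_i)-L\|a-y_i\|\ge\varepsilon.$$
The point $y_i$ is a limit of points outside $S$, so it lies in a leaf that is not accepted. No untested leaf meets the final $S$, so this leaf is discarded. For $q=1$, this contradicts $\rho(y_1)\ge\varepsilon$.

For $q\ge2$, let $p_i\in P$ be the point stored for that leaf. Since $a\notin S$ and $\rho(a)\ge\varepsilon$, any leaf containing $a$ is untested. It contains a level-$K$ vertex $v$ with $L\|a-v\|\le r_K$. For every $i$,
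$$\hat\rho_i(p_i)-L\|v-p_i\|\ge\rho_i(y_i)-L\|a-y_i\|-4r_K\ge\varepsilon-4r_K>b+r_K.$$
A jump was therefore available, which contradicts termination. Hence $R_\varepsilon\subseteq S$.

#### 3) Optimality

Condition on an outcome of Algorithm 1 in $\mathcal E$. Let $a^\circ$ maximize $f$ on $S$, so that $f(a^\circ)\ge f^*$. Fix nested cubes $Q_k^\circ\ni a^\circ$ of levels $k=0,\dots,K$.

Call level $k$ *good* if median elimination succeeds and the step-2 measurements of $\hat Q$ and $Q_k^\circ$, if made, are accurate. By Lemmas 1 and 2, all levels are good except with probability at most $3(K+1)\alpha$.

Suppose that $Q_k^\circ\in\mathcal C_k$ and level $k$ is good. Then
$$f(p_{\hat Q})\ge f(a^\circ)-2r_k.\tag{6}$$
For $k<K$, we also have $\hat f_{Q_k^\circ}\ge f(a^\circ)-2r_k\ge\hat f_{\hat Q}-3r_k$, so $Q_{k+1}^\circ\in\mathcal C_{k+1}$. By induction, (6) holds at level $K$, which proves optimality.

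#### 4) Number of experiments

For Algorithm 1, let $W$ be the total weight of the counted tests and $V$ that of the inaccurate ones among them. Lemma 1 gives $\mathbb EV\le\alpha\mathbb EW$.

Every counted test except the first examines a child of a cube split by a counted test. The children of a cube together have $2^{d+2}$ times its weight. If the splitting test was accurate, its point $p\in R_b$ satisfies $\rho(p)\le b+3r_k\le39r_k$. Lemma 3 with $\psi=\rho$ thus gives $W\le C\bar H+2^{d+2}V$. By (4), $W\le C\bar H$ except with probability $2^{d+3}\alpha$. On $\mathcal E$, all tests are counted, and then also
$$\ell\le1+r_K^2W\le1+C\varepsilon^2\bar H.$$

For Algorithm 2, condition as in part 3. Let $W$ be the total weight of those $\mathcal C_k$ for which all earlier levels were good. Let $V$ be the part of this weight with inaccurate step-2 measurements. Again, $\mathbb EV\le\alpha\mathbb EW$. If levels $0,\dots,k$ are good, then by (6), a kept cube with an accurate measurement satisfies
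$$f(p_Q)\ge f(p_{\hat Q})-5r_k\ge f^*-7r_k.$$
For $\psi=\min(\rho,(f^*-f)_++\varepsilon)$, this gives $\psi(p_Q)\le39r_k$. Lemma 3 yields $W\le C(\bar H+J)+2^{d+2}V$. By (4), $W\le C(\bar H+J)$ except with probability $2^{d+3}\alpha$.

It remains to convert weights into experiments, using Lemma 2 for median elimination. The first term of $n(r_k,\cdot)$ gives the logarithmic terms of the theorem. For the rest, a family of cubes of weight at most $Cx$, with $x\ge L^{-2}$, has at most $\min(2^{kd},CL^2x4^{-k})$ members of level $k$. The second term of $n(r_k,\cdot)$ and the rounding therefore contribute at most
$$C\nu\sum_{k\ge0}\min\big(2^{k(d+1)},L^2x\,2^{-k}\big)\le C\Phi(x).$$
All failure probabilities sum to at most $5(K+1)\alpha+2^{d+4}\alpha<\delta$.

#### 5) Computation

Store the untested leaves that meet $S$ in one list per level, each with a point of intersection. When a cube is created or accepted, descend from the root to find all tree cubes that meet it. Compare each new leaf also with $S_0$ and the latest jump vertex. Earlier jump vertices meet no untested leaf.

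A level-$k$ cube meets at most $3^d(k+1)$ cubes of level at most $k$. Charging each intersecting pair to its smaller cube, the descents cost $C(k+1)$ per level-$k$ cube. Finding the highest nonempty list after a level-$k$ test has the same cost. Such a test creates at most $2^d$ cubes and uses at least $2^k/\sqrt d$ experiments, so these costs total at most $CT_1$.

In Algorithm 2, a cube meets $S$ exactly when it was tested or lies in an accepted cube, so the tree supplies the points $p_Q$. Medians can be selected in linear time. Averaging costs $C\sum_im_i$ per experiment.

For jumps, update the maxima in (2) at all $(2^K+1)^d$ vertices whenever $P$ grows, and queue each vertex when it first satisfies (2). A queued vertex needs only one lookup, of cost $CK$, because the untested region only shrinks. ∎

### C. Proof of Proposition 1

By Lemma 1, with probability at least $1-\delta$, every measurement at a safe point is accurate. By induction, $S\subseteq R_{\varepsilon/2}$. Thus all experiments are safe, and at most $N$ points are measured.

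At termination, every $z\in S$ is within $\varepsilon/(8L)$ of some $p\in P$. For all $a$ and $i$,
$$\hat\rho_i(p)-L\|a-p\|\ge\rho_i(z)-L\|a-z\|-3\varepsilon/8.$$
So $S$ is closed under (1) with $s=\varepsilon$, and $f(\hat a)\ge\sup_Sf-3\varepsilon/8\ge f^*-\varepsilon$. ∎

### D. Proof of Theorem 2

All lower bounds use the next lemma. It describes $M$ possible failures that must share one error budget $\delta$.

**Lemma 5.** Let $B_1,\dots,B_N$ be disjoint sets, let $\Delta_j>0$, and put $W=\sum_j\Delta_j^{-2}$. Let the integer $M\ge1$ satisfy $(M-1)\max_j\Delta_j^{-2}\le W/2$. Fix an algorithm and instances $I_\theta$, $\theta\subseteq\{1,\dots,N\}$, $|\theta|\le M$, with laws $\mathbb P_\theta$. Put $t=\max_{|\theta|<M}T(I_\theta)$.

Suppose that each nonempty $\theta$ has a stopping time $\tau_\theta$, bounded by $t$ and by the number of experiments, and events $F_{\theta,j}$, $j\in\theta$. Suppose that these events are determined by the first $\tau_\theta$ observations and the internal randomness, and that:

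- (i) $\sum_{j\in\theta}\mathbb P_\theta(F_{\theta,j})\le\delta$;
- (ii) $\mathbb P_{\theta\setminus j}(F_{\theta,j})\ge1/2$;
- (iii) at the parameters of the first $\tau_\theta$ experiments, the mean observations under $I_\theta$ and $I_{\theta\setminus j}$ agree outside $B_j$ and differ in norm by at most $2\Delta_j$ inside $B_j$.

Then $t\ge\frac1{16}\sigma^2W\ln(M/\delta)$.

*Proof.* Let $Z_j$ count the experiments in $B_j$ among the first $t$. We apply the chain rule and data processing for relative entropy at time $\tau_\theta$, as in [17]. The binary relative entropy satisfies $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$, so (ii) and (iii) give
$$\frac{2\Delta_j^2}{\sigma^2}\,\mathbb E_{\theta\setminus j}Z_j\ge\frac12\ln\frac1{4\,\mathbb P_\theta(F_{\theta,j})}.$$

Draw $j_1,\dots,j_M$ independently, each equal to $j$ with probability $\Delta_j^{-2}/W$. Put $\theta=\{j_1,\dots,j_M\}$ and $\pi=\mathbb P_\theta(F_{\theta,j_M})$. Let $G$ be the event that $j_M$ differs from the other draws. The condition on $M$ gives $\mathbb P(G)\ge1/2$. Exchangeability of the draws and (i) give $\mathbb E[\pi1_G]\le\delta/M$.

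Multiply the display for $j=j_M$ by $1_G$ and average. On $G$, the set $\theta\setminus j_M$ consists of the first $M-1$ draws. Since $\sum_jZ_j\le t$, the left side averages to at most $2t/(\sigma^2W)$. By Jensen's inequality, the right side averages to at least
$$\frac{\mathbb P(G)}2\ln\frac{M\,\mathbb P(G)}{4\delta}\ge\frac14\ln\frac M{8\delta}\ge\frac18\ln\frac M\delta,$$
where the last step uses $M/\delta\ge64$. ∎

**Lemma 6.** For $s,\lambda>0$, there are finitely many $x_j\in R_s\setminus\{a_0\}$ such that the closed balls with centers $x_j$ and radii $\lambda\rho(x_j)/L$ are disjoint and $H(s)\le C\lambda^d\sum_j\rho(x_j)^{-2}$.

*Proof.* Start with $R_s\setminus\{a_0\}$. Among the remaining points, choose $x_j$ with margin at most twice the infimum, and remove all points whose balls meet the ball of $x_j$. The process ends because the chosen points are $\lambda s/L$-separated.

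A point $a$ removed at step $j$ satisfies $\rho(a)\ge\rho(x_j)/2$ and $L\|a-x_j\|\le3\lambda\rho(a)$. These points contribute at most
$$L^d\int_{\mathbb R^d}\max\Big(\frac{\rho(x_j)}2,\frac{L\|y\|}{3\lambda}\Big)^{-d-2}dy\le C\lambda^d\rho(x_j)^{-2}$$
to $H(s)$. ∎

We now insert tiny unsafe holes into $I$. Apply Lemma 6 with $\lambda=4/\eta$, using $s=\varepsilon$ for part 1 and $s=\varepsilon'$ for part 2. Call the balls $B_j$, put $\Delta_j=\rho(x_j)$, and choose $i(j)$ with $\rho_{i(j)}(x_j)=\Delta_j$. Fix $\zeta>0$ smaller than $\varepsilon/4$, every $c_i$, and every $L\|x_j-a_0\|/2$.

In $I_\theta$, replace $g_i(a)$ by its projection onto the origin-centered ball of radius
$$c_i-\zeta+L_i\min\{\|a-x_j\|:j\in\theta,\ i(j)=i\},$$
where $\min\varnothing=\infty$. For $m_i=1$, this projection is formed by minima and maxima of $L$-Lipschitz functions. For $m_i>1$, it is 1-Lipschitz in the point and in the radius, both of which are $L/2$-Lipschitz in $a$. So Assumption 3 holds. The new margin is
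$$\rho^\theta(a)=\min\Big(\rho(a),\ \min_{j\in\theta}\big(L_{i(j)}\|a-x_j\|-\zeta\big)\Big).$$
Thus $a_0$ stays safe, and $x_j$ is unsafe for $j\in\theta$. With $i=i(j)$, hole $j$ shortens $g_i(a)$ by
$$\big(\rho_i(a)+\zeta-L_i\|a-x_j\|\big)_+\le\big(2\Delta_j-\eta L\|a-x_j\|/2\big)_+.$$
This vanishes outside $B_j$, so (iii) holds.

Let $\tau_\theta$ be the number of experiments, capped at $t$. Let $F_{\theta,j}$ be the event that the algorithm stops within $t$ experiments and returns a set that contains $x_j$ but no other $x_l$ with $l\in\theta$. Under $I_\theta$, these are disjoint failure events, so (i) holds. If $x_j$ belongs to the set $R_\varepsilon$ of $I_{\theta\setminus j}$, then $\mathbb P_{\theta\setminus j}(F_{\theta,j})\ge3/4-\delta$, so (ii) holds. For $M=1$, this membership holds by construction, and Lemma 5 proves part 1.

For part 2, choose $\kappa_1=\kappa_1(d,\eta)\le1$ small enough that $W\ge h:=\kappa_1H(\varepsilon')$. If $\varepsilon^2h\le4$, part 1 gives the claim with $I'=I$. Otherwise, delete the ball containing $a_0$, if there is one. Each $\Delta_j^{-2}$ is at most $\varepsilon^{-2}<h/4$, so now $W\ge3h/4$. Hence $M=\lceil\varepsilon^2h/4\rceil$ is admissible in Lemma 5.

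We must check that the other holes do not cut off $x_j$. Since $q=1$, rule (1) gives a polygonal path from $a_0$ to $x_j$ on which $\rho\ge\varepsilon'$. For $l\in\theta\setminus j$, consider the box $X_l=\{a:\|a-x_l\|_\infty\le3\varepsilon/L\}\subseteq B_l$. These boxes are disjoint and contain neither endpoint of the path. On them, $\rho\ge\sqrt d\,\varepsilon>5\varepsilon/4$.

The side of $X_l$ is less than one. So $\partial X_l\cap\mathcal A$ is a union of facets of the box $X_l\cap\mathcal A$, including at least one for each coordinate. Facets for different coordinates intersect, so this set is path-connected for $d\ge2$. For each box in turn, reroute the path along this set between its first and last contact with the box. The new path avoids the interiors of all boxes, so $\rho^{\theta\setminus j}\ge5\varepsilon/4$ along it. By (3), $x_j$ is reachable as required.

Lemma 5 now gives an instance $I'=I_\theta$ with $|\theta|<M$ and $T(I')\ge\frac3{64}\sigma^2h\ln(M/\delta)$. Since $1+\varepsilon^2H(\varepsilon')\le5M/\kappa_1$, this is the claimed bound.

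Finally, holes only shrink the reachable sets. Where $L_1\|a-x_j\|-\zeta\ge\varepsilon/2$, this expression is at least $L\|a-x_j\|/3$. Integrating its power $-(d+2)$ shows that each hole adds at most $C\varepsilon^{-2}$ to $H(\varepsilon/2)$. Hence $H_{I'}(\varepsilon/2)\le H(\varepsilon/2)+Ch\le2H(\varepsilon/2)$ if $\kappa_1$ is small enough. ∎

### E. Proofs of Theorem 3 and Corollary 1

We specify instances by $L$-Lipschitz margins that are at least $-c_1$, taking $g_1$ to be $c_1$ plus the margin. The reward is never changed.

Let $\bar f$ be the largest reward of a safe parameter of $I$. Choose $\gamma>0$ and two balls $U_0,U_1\subseteq\mathcal A$ of equal radius such that $U_0$ lies within $\rho(a_0)/(2L)$ of $a_0$ and $f\ge\bar f+\gamma$ on $U_1$. Then $U_1$ is unsafe. Let $\varepsilon<\min(\rho(a_0)/4,\gamma/8)$.

Let $D$ be the connected component of $\{\rho\ge2\varepsilon\}$ containing $a_0$. It is compact and contains $U_0$ and $R_{2\varepsilon}$. By (3), it lies in $R_\varepsilon$. On its boundary relative to $\mathcal A$, we have $\rho=2\varepsilon$.

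Translate the segment between the centers of $U_0$ and $U_1$ in orthogonal directions. This gives $N\ge\kappa_2(L/\varepsilon)^{d-1}$ parallel segments $E_j$ from $U_0$ to points $e_j\in U_1$, at mutual distances above $14\varepsilon/L$. Here $\kappa_2>0$ does not depend on $\varepsilon$. Let $B_j$ be the closed $7\varepsilon/L$-neighborhood of $E_j$, and put $\Delta_j=\varepsilon$, so that $W=N\varepsilon^{-2}$.

Each $E_j$ contains a boundary point of $D$. The balls in $\mathcal A$ of radius $\varepsilon/L$ around these points are disjoint, lie in $R_{\varepsilon/2}$, and have $\rho\le3\varepsilon$. Hence
$$N\varepsilon^{-2}\le CH(\varepsilon/2).\tag{7}$$
This estimate needs only that $U_1$ is unsafe, and it holds for all $q$ and $m_i$.

For a segment $E$, define $\chi_E(a)=2\varepsilon-L\operatorname{dist}(a,E)$. Taking the maximum of a margin with $\chi_E$ opens a safe corridor along $E$.

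#### 1) The bound on the instance itself

Take $M=1$ and $I_\varnothing=I$, and give $I_{\{j\}}$ the margin $\max(\rho,\chi_{E_j})$. By (3), $e_j$ is reachable in $I_{\{j\}}$. Let $\tau$ be the number of experiments before the algorithm stops or first chooses a parameter unsafe for $I$, capped at $t$.

Let $F_{\{j\},j}$ be the event that the algorithm stops within $t$ experiments and that all experiments and the output are safe for $I$. This event has probability at least $3/4-\delta$ under $I$. It is a failure under $I_{\{j\}}$, because $f(e_j)>\bar f+\varepsilon$. At parameters safe for $I$, the two margins differ by at most $2\varepsilon$, and only in $B_j$. Lemma 5 proves part 1.

#### 2) The logarithm

Let $\rho^-(a)=\max_{z\in D}(\rho(z)-L\|a-z\|)$, which equals $\rho$ on $D$. For $a\notin D$, moving $z$ toward $a$ until the last point of $D$ does not decrease the expression. Thus
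$$\rho^-(a)\le2\varepsilon-L\operatorname{dist}(a,D)\qquad(a\notin D).\tag{8}$$

Starting from $e_j$, let $y_j$ be the first point of $E_j$ at distance $5\varepsilon/L$ from $D$. It exists because $\operatorname{dist}(e_j,D)\ge\gamma/L$. Let $Y_j$ be a shortest segment from $y_j$ to $D$. Give $I_\theta$ the margin
$$\rho^\theta=\max\big(-c_1,\ \rho^-,\ \max_{j\notin\theta}\chi_{Y_j}\big).$$
This instance agrees with $I$ on $D$ and has a short dead-end corridor for each $j\notin\theta$. We have $\{\chi_{Y_j}\ge0\}\subseteq B_j$. All safe parameters of $I_\theta$ lie within $7\varepsilon/L$ of $D$, so their rewards are at most $\bar f+7\varepsilon$.

Let $\tau_\theta$ be the number of experiments before the algorithm stops or first chooses a parameter unsafe for $I_\theta$, capped at $t$. Let $F_{\theta,j}$ be the event that it then chooses a parameter in $B_j$ that is unsafe for $I_\theta$. These are disjoint failure events under $I_\theta$, so (i) holds. Since $\rho^{\theta\setminus j}=\max(\rho^\theta,\chi_{Y_j})$, (iii) holds as in part 1.

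For (ii), we show that the algorithm must inspect dead end $j$ when it is present. Let $I^+$ have the margin $\max(\rho^{\theta\setminus j},\chi_{[y_j,e_j]})$. By (3), $e_j$ is reachable in $I^+$. Any point with $\chi_{[y_j,e_j]}>0$ lies in $B_j$ and is farther than $3\varepsilon/L$ from $D$. By (8), it is unsafe for $I_\theta$. So $I^+$ and $I_{\theta\setminus j}$ agree at all parameters that are safe for $I_\theta$.

Consider the event that the algorithm uses only such parameters and returns a reward of at most $\bar f+7\varepsilon$. It has the same probability under $I^+$ and $I_{\theta\setminus j}$. It is a failure under $I^+$, so this probability is at most $\delta$.

Under $I_{\theta\setminus j}$, with probability at least $3/4-2\delta$, the algorithm therefore stops within $t$ experiments, stays safe, and uses some parameter that is unsafe for $I_\theta$. The first such parameter lies in $B_j$, which proves (ii). Lemma 5 with $M=\lceil N/2\rceil$ gives the bound of part 2 for some $I'=I_\theta$, once $\varepsilon$ is small enough.

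It remains to bound $H_{I'}(\varepsilon/2)$. A point with $\rho^\theta\ge\varepsilon/2$ either satisfies $\rho^-\ge\varepsilon/2$ or lies within $2\varepsilon/L$ of some $Y_j$. Points of the first kind belong to the set $R_{\varepsilon/2}$ of $I$. They satisfy $\rho\le7\rho^\theta$, since the margins agree on $D$ and (8) gives $\rho\le7\varepsilon/2$ at those outside $D$. Points of the second kind contribute at most $CN\varepsilon^{-2}$. By (7), $H_{I'}(\varepsilon/2)\le CH(\varepsilon/2)$. ∎

#### 3) Corollary 1

Suppose that a function $\psi\ge\varepsilon/2$ satisfies $\operatorname{vol}\{\psi\le t\}=O(t)$ for $t\ge2\varepsilon$. Summing over dyadic values of $t$ gives $\int\psi^{-d-2}=O(\varepsilon^{-d-1})$.

With $\psi=\rho$, the first regularity condition gives this bound for $H(\varepsilon/2)$, and hence for $H_{I'}(\varepsilon/2)$. For $t\ge2\varepsilon$, the benchmarks of $I$ and $I'$ are both at least $\sup_{R_t}f$. The second condition therefore gives the same bound for $J$ and for the part of $J_{I'}$ over $D$. Outside $D$, the margin of $I'$ is at most $2\varepsilon$, so the rest of $J_{I'}$ is at most $CH_{I'}(\varepsilon/2)$. Both instances have $n_0=0$. Theorem 1 now gives the upper bound, and Theorem 3 gives the lower bound. ∎
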